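# Hager's Method, Randomization and the Optimal Factor in Matrix 1-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition estimators bound the 1-norm of a matrix from below using a few products with the matrix and its transpose. They can be wrong by an arbitrarily large factor, and randomization has been proposed as a safeguard. We ask how much protection randomization can give on a budget of exactly $t$ products. For $n\times n$ matrices and every $t\ge2$, we show that the smallest underestimation factor that can be guaranteed with probability $2/3$ lies between $c(n/\log^5n)^{1/t}$ and $C(n\log n)^{1/t}$, where $c$ and $C$ are absolute constants. The upper bound is attained by one smoothed Hager step from a start vector chosen with Cauchy probes. The lower bound holds for every adaptive algorithm that never overestimates. We also show that allowing overestimates saves at most one product in the exponent.

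**Key words:** condition estimation, Hager's method, randomized algorithms, matrix-vector products, lower bounds.

## 1. Introduction

The 1-norm of a real $m\times n$ matrix $A=(a_1,\dots,a_n)$ is $\|A\|_1=\max_j\|a_j\|_1$. In condition estimation $A$ is an inverse, and each product $Ax$ or $A^Ty$ costs a linear solve. The standard tool is Hager's method [8], which repeats the step

$$y=Ax,\qquad z=A^T\operatorname{sign}(y).$$

It returns $\|y\|_1$ if $\|z\|_\infty\le z^Tx$, and otherwise moves to the coordinate vector at which $|z_j|$ is largest. The LAPACK version, due to Higham [9], uses at most 11 products. There are also block and sparsified versions [11, 5].

Gu [6, Section 7] proposed starting Hager's method from the leading right singular vector computed by randomized subspace iteration with $\ell$ columns. Corollary 7.1 of the arXiv version of [6] bounds the underestimation factor by about $e(2/\Delta)^{1/\ell}n/\sqrt\ell$ for large $n$, with exception probability $\Delta$. However, even the exact singular vector can be a poor start. For odd $n$, let

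$$A=\begin{pmatrix}0&\mathbf 1^T\\ v/2&0\end{pmatrix},\qquad v=(1,-1,\dots,1,-1)^T\in\mathbb R^{n-1}.$$

This matrix has rank 2, so for $\ell\ge2$ the start vector is almost surely $x=\pm(0,\mathbf 1^T)^T/(n-1)$. Then $y=\pm e_1$ and $z=\pm(0,\mathbf 1^T)^T$, whatever value is assigned to $\operatorname{sign}(0)$. The method returns $1$, while $\|A\|_1=(n-1)/2$. In particular, that corollary does not hold as stated: for $\ell=64$ and $\Delta=10^{-3}$ it promises a factor of about $0.39n$.

This leads to our question. *With $t$ products, what is the best factor that any randomization can guarantee, and can a Hager step attain it?*

**Definition 1.1.** An *estimator with budget $t$* is a randomized algorithm that accesses $A$ through at most $t$ products $Ax$ or $A^Ty$ and returns a number $\gamma$. The side and the vector of each product may depend measurably on all earlier answers. The estimator is *certified* if $\gamma\le\|A\|_1$ for every $A$ and every outcome of its random choices.

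The estimators of [6, 8, 9, 11] are certified. Throughout, arithmetic is exact and logarithms are natural.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for all $m,n\ge3$ and $t\ge2$.*

*(a) Algorithm 2.1 is a certified estimator with budget $t$. For every $m\times n$ matrix $A$ and $0<\Delta<1$, with exception probability at most $\Delta$,*

$$\gamma\ge\frac{\|A\|_1}{C\Delta^{-4}(n\log m)^{1/t}}.$$

*(b) For every certified estimator with budget $t$, there is an $n\times n$ matrix $A$ such that, with probability at least $0.9$,*

$$\gamma<\frac{\|A\|_1}{c\,(n/\log^5n)^{1/t}}.$$

*(c) For every estimator with budget $t$, there is an $n\times n$ matrix $A$ such that*

$$\mathbb P\left\{\frac{\|A\|_1}{c\,(n/\log^5n)^{1/(t+1)}}\le\gamma\le\|A\|_1\right\}<\frac23.$$

**Remark 1.1.** Part (c) covers two-sided guarantees $\|A\|_1/\kappa_1\le\gamma\le\kappa_2\|A\|_1$, since one can divide $\gamma$ by $\kappa_2$.

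**Remark 1.2.** The closest earlier work is on sketching. Indyk [12] estimated vector 1-norms with Cauchy probes, and Li, Hastie and Church [14] analyzed their geometric mean. Krishnan, Mohanty and Woodruff [13] showed that $O(n\log n)$ linear measurements, the equivalent of $O(\log n)$ products, give $\|A\|_1$ within a constant factor. A factor $n^{O(1/t)}$ follows readily from these ideas. The new point in (a) is that the two products that certify the estimate contribute as much to the exponent as two probes.

**Remark 1.3.** Our main contributions are (b) and (c). The lower bound in [13] is $\Omega(n)$ nonadaptive measurements, which is the content of a single product. Adaptive lower bounds are known for eigenvalue and other problems [15, 16], and upper bounds for the largest column 2-norm appear in [16, 17]. We know of no earlier work that determines the exponent for the 1-norm.

Theorem 1.1 has the following consequences for large square matrices and success probability $2/3$.

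- For fixed $0<a<1/2$ with $1/a$ not an integer, certifying the factor $n^a$ takes exactly $\lceil1/a\rceil$ products. The best factor on LAPACK's budget is $n^{1/11+o(1)}$.
- A constant factor requires $\Omega(\log n)$ products, even with adaptivity and without a certificate.
- The power method certifies the 2-norm within $O(n^{1/(2t)})$, by the argument of Dixon [4]. Certifying the 1-norm with the same exponent takes twice as many products.

Section 2 presents the algorithms. Section 3 collects standard tools and constructs the hard matrices. Sections 4 and 5 contain the deterministic and statistical parts of the analysis, including the proof of (a). Section 6 proves (b) and (c), and Section 7 lists open questions.

## 2. Algorithms

### 2.1. A Screened Hager Step

We spend $t-2$ products on a short list of columns, and the last two on one Hager step.

---

**Algorithm 2.1. Screened Hager Step**

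**Input:** $m\times n$ matrix $A$ and budget $t\ge2$.
**Output:** a lower bound $\gamma$ on $\|A\|_1$.

1. Set $s=t-2$, $\kappa=(n\log m)^{1/t}$, $N=\lceil\kappa^2/\log m\rceil$ and $p=1+1/\log m$.
2. If $s=0$, so that $N=n$, let $S=\{1,\dots,n\}$. Otherwise draw an $m\times s$ matrix $\Omega$ of independent standard Cauchy variables and compute $Z=A^T\Omega$. Let $S$ index the $N$ largest scores
$$\phi_j=\Big(\frac1s\sum_{l=1}^s|Z_{jl}|^{-1/2}\Big)^{-2}.$$
3. Draw $j_0$ uniformly from $S$. Independently draw $x_{j_0}$ uniformly from $[-N,N]$, and $x_j$ uniformly from $[-1,1]$ for the other $j\in S$. Set $x_j=0$ outside $S$.
4. Compute $y=Ax$. Set $v_i=\operatorname{sign}(y_i)(|y_i|/\|y\|_\infty)^{p-1}$, or $v=0$ if $y=0$.
5. Return $\gamma=\|A^Tv\|_\infty$.

---

A zero column has score zero. Since $\|v\|_\infty\le1$, the estimator is certified.

**Remark 2.1.** Up to scaling, Steps 4 and 5 are a step of the $p$-norm power method of Boyd [2] and Higham [10]. Hager's step is the case $p=1$. Our choice of $p$ changes norms by at most a factor $e$ and makes the squared norm strongly convex.

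### 2.2. A Variant for Small Exception Probabilities

The next variant gives up one product in the exponent, but depends much more mildly on $\Delta$ (see Theorem 5.1).

---

**Algorithm 2.2. Screened Column**

**Input and output:** as in Algorithm 2.1.

1. Compute $Z=A^T\Omega$ for an $m\times(t-1)$ standard Cauchy matrix $\Omega$.
2. Choose $j$ to maximize $\prod_l|Z_{jl}|$, and return $\gamma=\|Ae_j\|_1$.

---

## 3. Setup

Below, $C$ denotes an absolute constant whose value may change between occurrences. Entrywise products and quotients are written $\circ$ and $\oslash$.

### 3.1. Standard Tools

**Theorem 3.1** (see Ball, Carlen and Lieb [1]). *For $1<p\le2$ and all vectors $u,v$,*

$$\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2.$$

**Proposition 3.2** (see [12, 14]). *If $\omega$ has independent standard Cauchy entries and $a\ne0$, then $\xi=a^T\omega/\|a\|_1$ and $1/\xi$ are standard Cauchy. Moreover, $\mathbb E|\xi|^\theta=\sec(\pi\theta/2)$ for $|\theta|<1$.*

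**Theorem 3.3** (Gaussian concentration; see [6, Section 5.1]). *If $g$ is standard Gaussian and $f$ is $\lambda$-Lipschitz in the 2-norm, then $\mathbb P\{f(g)\ge\mathbb Ef(g)+\lambda u\}\le e^{-u^2/2}$ for $u\ge0$.*

### 3.2. The Hard Matrices

For the lower bounds, write $L=\log n$ and let $K$ be an integer with

$$2\le t\le L,\qquad K\ge\max(K_0,L/t),\qquad n\ge(C_0K)^tL^5.\tag{3.1}$$

The large absolute constants $K_0$ and $C_0$ are chosen last, and no constant $C$ depends on them. The hard matrices have $m$ rows, where

$$R=K\lceil L/t\rceil,\qquad m=tR^2.$$

By (3.1),

$$K\le R\le K^2,\qquad m/K\ge RL,\qquad m\le2K^2L^2\le n.\tag{3.2}$$

We make the matrices square by appending zero rows.

We first fix a matrix $D$ of noise levels. Its columns have small 1-norm, yet almost all of them put noise in every direction of any given low-dimensional subspace.

**Lemma 3.4.** *There is an $m\times n$ matrix $D=(d_1,\dots,d_n)$ with positive entries such that:*

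*(i) $\|d_k\|_1\le6m/K$ and $\|d_k\|_\infty\le m/(KL)$ for every $k$;*

*(ii) for every subspace $V\subset\mathbb R^m$ of dimension at most $t$, all but at most $m$ indices $k$ satisfy*

$$\|v\|_1\le56KtL^2\,\|d_k\circ v\|_2\quad\text{for all }v\in V.$$

**Proof of Lemma 3.4:** Let $\xi_{ik}=\min(1/U_{ik},m)$, with independent $U_{ik}$ uniform on $(0,1)$, and put $d_k=\xi_k/(KL)$. We have $\mathbb E\xi_{ik}=1+\log m\le2L$. Since $e^x\le1+(e-1)x$ on $[0,1]$,

$$\mathbb P\{\|\xi_k\|_1>6mL\}\le e^{2(e-1)L-6L}\le n^{-2}.$$

Thus (i) fails with probability at most $1/n$.

Put $\theta=14tL$. For fixed $v\ne0$, let $q_i=\theta|v_i|/\|v\|_1$. If $q_i\ge1/m$, then $\mathbb P\{\xi_{ik}\ge1/q_i\}=\min(1,q_i)$. These $q_i$ sum to at least $\theta-1$, so

$$\mathbb P\{\|\xi_k\circ v\|_\infty<\|v\|_1/\theta\}\le e^{1-\theta}.\tag{3.3}$$

Let $\Gamma$ be the set of multiples of $n^{-5}$ in $[-1,1]$, so that $|\Gamma|\le n^6$. Call $k$ *bad* for $W\in\Gamma^{m\times t}$ if the event in (3.3) occurs for some $v=Wa$ with $a\in\Gamma^t$. The columns $\xi_k$ are independent. The probability that some $W$ has $m$ bad indices is therefore at most

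$$n^{6mt}\big(n\cdot n^{6t}e^{1-\theta}\big)^m=(e\,n^{1-2t})^m<1/2.$$

Fix an outcome in which this does not happen and (i) holds.

Given $V$, enlarge it to dimension $t$ and round an orthonormal basis to a matrix $W\in\Gamma^{m\times t}$. For $v\in V$ with $\|v\|_1=1$, round its coordinates in that basis to $a\in\Gamma^t$. Then

$$\|v-Wa\|_\infty\le2tn^{-5}\le\frac1{4\theta m},$$

and in particular $\|Wa\|_1\ge1/2$. If $k$ is not bad for $W$, it follows that $\|\xi_k\circ v\|_\infty\ge\frac1{2\theta}-\frac1{4\theta}=\frac1{4\theta}$. This proves (ii). **Q.E.D.**

Let $\mu$ be the standard Gaussian density on $\mathbb R^m$, and let $\mathcal R$ be the set of powers of two in $[1,R]$. Let $\nu$ be the density of the vector $b$ with entries

$$b_i=\frac{g_i}K+\sum_{r\in\mathcal R}r\,\delta_{ir}\beta_{ir}.\tag{3.4}$$

Here all variables are independent, $g_i$ is standard Gaussian, $\delta_{ir}$ is Bernoulli with mean $1/(Kr^2)$, and $\beta_{ir}$ has density $e^{-|\beta|}/2$. The density $\nu$ is positive everywhere. Since $|\mathcal R|\le1+2\log_2K$ and $K\ge K_0$,

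$$\mathbb E\,bb^T=(K^{-2}+2|\mathcal R|/K)\,I\preceq I.\tag{3.5}$$

The input is

$$A=D\circ G+B,$$

where $G$ is standard Gaussian and independent of $B$. From now on $b_k$ denotes the $k$-th column of $B$. Under $\mathbb P_0$ these columns are independent with density $\nu$. Under $\mathbb P_j$ the column $b_j$ has density $\mu$ instead.

**Lemma 3.5.** *Under each of these laws, the following hold with probability at least $0.99$: $\|D\circ G\|_1\le Cm/K$; every column drawn from $\nu$ has $\|b_k\|_1\le Cm/K$; and, under $\mathbb P_j$, $\|b_j\|_2\le2\sqrt m$ and $\|A\|_1\ge m/2$.*

**Remark 3.1.** Column $j$ is thus heavier than the others by a factor of order $K$. We will show that a light column imitates it through $s$ products with $A^T$ with probability roughly $K^{-s}$. Meanwhile, the noise $D\circ G$ hides it from products with $A$ until only about $K^2$ candidates remain. Hard vectors with many scales of sparsity were used by Wang and Woodruff [18] for subspace embeddings.

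**Proof of Lemma 3.5:** The 1-norms of $d_k\circ g$ and $g/K$ have mean at most $6m/K$. As functions of $g$, they have Lipschitz constant at most $\sqrt{6/L}\,m/K$. By Theorem 3.3, each exceeds $11m/K$ with probability at most $n^{-2}$.

Next let $Z=\sum_{i,r}r\delta_{ir}|\beta_{ir}|$. From $\mathbb Ee^{r|\beta|/(2R)}\le1+r/R$ we get $\mathbb Ee^{Z/(2R)}\le e^{2m/(KR)}$. By (3.2),

$$\mathbb P\{Z>8m/K\}\le e^{-2m/(KR)}\le n^{-2}.$$

A union bound over the columns gives the first two claims. Under $\mathbb P_j$, the entries of $Ae_j$ are independent centered Gaussians of variance at least 1, so $\|Ae_j\|_1$ stochastically dominates $\|g\|_1$. The last two claims now follow from Chebyshev's inequality, because $m\ge K_0^2$. **Q.E.D.**

## 4. Deterministic Analysis

### 4.1. One Hager Step

In this subsection $A$ is arbitrary, $\alpha_j=\|a_j\|_1$, and $F(x)=\frac12\|Ax\|_p^2$. Hölder's inequality gives $\|a_j\|_p\ge\alpha_j/e$.

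**Lemma 4.1.** *In Algorithm 2.1,*

$$\|Ax\|_p\le2N\gamma\qquad\text{and}\qquad\|\nabla F(x)\|_\infty\le2N\gamma^2.$$

*Moreover, $\partial_jF$ increases with $x_j$ at a rate of at least $\alpha_j^2/(e^2\log m)$.*

**Proof of Lemma 4.1:** Both inequalities are trivial if $y=0$. Otherwise let $v_0$ be the gradient of $\|\cdot\|_p$ at $y$. Then $v=(\|y\|_p/\|y\|_\infty)^{p-1}v_0$, so $\|A^Tv_0\|_\infty\le\gamma$. Hence

$$\|y\|_p=v_0^TAx\le\gamma\|x\|_1\le2N\gamma.$$

The second inequality follows from $\nabla F(x)=\|y\|_pA^Tv_0$. By Theorem 3.1, the function $F(x)-\frac12(p-1)\|a_j\|_p^2x_j^2$ is convex in $x_j$, which gives the last claim. **Q.E.D.**

### 4.2. What the Products Reveal

We return to the setting of Section 3.2. Suppose that $AX$ and $A^TY$ are known, where $X$ and $Y$ have at most $t$ columns in total. We may take $Y$ to have $s$ orthonormal columns. Put $P=I-YY^T$.

The known linear functionals are the trace inner products $\langle A,M\rangle$ with $M$ in the space $\mathcal S$ of matrices $YW_1^T+W_2X^T$. Let $\Pi$ be the orthogonal projector onto $D\circ\mathcal S$. Knowing the products is then the same as knowing $\Pi(A\oslash D)$. Define

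$$\mathcal T_jb=\Pi\big((Pb\,e_j^T)\oslash D\big),\qquad\Lambda_j=\mathcal T_j^*\mathcal T_j.$$

The positive semidefinite matrix $\Lambda_j$ measures what is revealed about column $j$ outside the range of $Y$.

Let $x_k$ denote the $k$-th row of $X$. Let $I_1$ index a basis of maximum volume for the span of the rows, as in rank-revealing factorizations [7]. Remove those rows, choose $I_2$ in the same way from the remaining rows, and continue. Ties are broken by a fixed rule, and $I_a$ is empty once no nonzero row remains. Put

$$U_q(X)=I_1\cup\dots\cup I_q,\qquad\text{so that }|U_q(X)|\le tq.$$

If $j\notin U_q(X)$, Cramer's rule gives $q$ representations on disjoint index sets:

$$x_j=\sum_{k\in I_a}\lambda_kx_k,\qquad|\lambda_k|\le1,\qquad a=1,\dots,q.\tag{4.1}$$

**Lemma 4.2.** *If $q>m$ and $j\notin U_q(X)$, then $\operatorname{tr}\Lambda_j\le CK^2t^3L^5/(q-m)$.*

**Lemma 4.3.** *If $j\notin U_K(X)$ and $Y^Th=0$, there is a vector $f$, with $f_j=1$ and $|f_k|\le1/K$ for $k\ne j$, such that $A'=A-hf^T$ satisfies $A'X=AX$ and $A'^TY=A^TY$.*

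**Remark 4.1.** Hiding a column takes about $K^2$ representations, but defeating a certificate takes only $K$. This difference yields the exact exponent in Theorem 1.1(b).

**Proof of Lemma 4.2:** Let $Y^Th=0$ and $M\in\mathcal S$. By (4.1),

$$h^TMe_j=\sum_{k\in I_a}\lambda_k\,h^TMe_k\quad\text{for each }a.$$

The range of $M$ has dimension at most $t$. Hence at least $q-m$ of the sets $I_a$ contain no index that is exceptional for this range in Lemma 3.4(ii). For each such set,

$$(h^TMe_j)^2\le\|h\|_\infty^2\Big(\sum_{k\in I_a}\|Me_k\|_1\Big)^2\le CK^2t^3L^4\|h\|_\infty^2\sum_{k\in I_a}\|d_k\circ Me_k\|_2^2.$$

Summing over these sets and taking the supremum over $M$, we obtain

$$h^T\Lambda_jh=\sup_{0\ne M\in\mathcal S}\frac{(h^TMe_j)^2}{\|D\circ M\|_F^2}\le\frac{CK^2t^3L^4}{q-m}\|h\|_\infty^2.$$

Now take $h=Pg$ with $g$ standard Gaussian. The left side has mean $\operatorname{tr}\Lambda_j$. The entries of $h$ are Gaussian with variance at most 1, so $\mathbb E\|h\|_\infty^2\le CL$. **Q.E.D.**

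**Proof of Lemma 4.3:** Put $f_j=1$, $f_k=-\lambda_k/K$ for $k\in U_K(X)$, and $f_k=0$ otherwise. Averaging the $K$ identities (4.1) gives $X^Tf=0$. Together with $Y^Th=0$, this proves the lemma. **Q.E.D.**

## 5. Statistical Analysis

### 5.1. Error Bounds for the Algorithms

In this subsection $A\ne0$ is arbitrary, and $J$ is an index with $\alpha_J=\|A\|_1$.

**Proof of Theorem 1.1(a):** Put $\epsilon=\Delta/3$. Suppose first that $s\ge1$. Let $\chi_j=\phi_j/\alpha_j$, with $\chi_j=0$ for zero columns. Proposition 3.2 gives $\mathbb E\chi_J^{-1/2}=\sqrt2$, so

$$\mathbb P\{\chi_J<\epsilon^2/2\}\le\epsilon.$$

For standard Cauchy $\xi$, the density of $1/\xi$ is at most $1/\pi$. Hence $\mathbb E\exp(-\lambda|\xi|^{-1/2})\le4/(\pi\lambda^2)$ for $\lambda>0$. Taking $\lambda=2\sqrt u$ gives

$$\mathbb P\{\chi_j>u\}\le e^{\lambda s/\sqrt u}\Big(\frac4{\pi\lambda^2}\Big)^s\le(3/u)^s.$$

Since $j_0$ is uniform on a set of size $N$, and $n/N\le\kappa^s$,

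$$\mathbb P\{\chi_{j_0}>3\kappa/\epsilon\}\le\frac nN\Big(\frac\epsilon\kappa\Big)^s\le\epsilon.$$

If $J\notin S$ or $J=j_0$, then $\phi_{j_0}\ge\phi_J$. With exception probability at most $2\epsilon$, we therefore have

$$J\in S\setminus\{j_0\}\qquad\text{or}\qquad\alpha_{j_0}\ge\frac{\epsilon^3\alpha_J}{6\kappa}.$$

When $s=0$ this alternative always holds. Condition on $\Omega$ and $j_0$.

In the first case $N\ge2$, so $N\log m\le2\kappa^2$. Fix all entries of $x$ except $x_J$. By Lemma 4.1, the values of $x_J$ with $|\partial_JF|\le\epsilon\alpha_J^2/(e^2\log m)$ lie in an interval of length $2\epsilon$, which has probability at most $\epsilon$. Outside it, the same lemma gives $\gamma\ge\sqrt\epsilon\,\alpha_J/(2e\kappa)$.

In the second case, fix all entries except $x_{j_0}$. By the triangle inequality, the values with $\|Ax\|_p\le\epsilon N\|a_{j_0}\|_p$ lie in an interval of length $2\epsilon N$, which has probability at most $\epsilon$. Outside it,

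$$\gamma\ge\frac{\epsilon\alpha_{j_0}}{2e}\ge\frac{\epsilon^4\alpha_J}{12e\kappa}.$$

Both cases give the claimed bound. **Q.E.D.**

**Theorem 5.1.** *Let $0<\theta<1$, $0<\Delta<1$ and $Q=(n/\Delta)^{1/(t-1)}$. With exception probability at most $\Delta$, Algorithm 2.2 returns*

$$\gamma\ge\frac{\|A\|_1}{\big(Q\sec^2(\pi\theta/2)\big)^{1/\theta}}.$$

**Remark 5.1.** The factor is $4Q^2$ for $\theta=1/2$. It is at most $4eQ(2+\log Q)^2$ for $1/\theta=1+1/\log(eQ)$.

**Proof of Theorem 5.1:** For one Cauchy probe $\omega$ and a nonzero column $a_j$, let $\xi=a_j^T\omega/\alpha_j$ and $\xi'=a_J^T\omega/\alpha_J$. Write $\Theta=\sec(\pi\theta/2)$. We claim that $\mathbb E|\xi/\xi'|^\theta\le\Theta^2$.

Represent $\omega_i=g_i/|g_i'|$ with independent standard Gaussians. Given $g'$, we have $\xi=\sigma V$ and $\xi'=\sigma'V'$, where $V,V'$ are standard and jointly Gaussian with some correlation $\varrho$. The ratio $V/V'$ is Cauchy with location $\varrho$ and scale $\sqrt{1-\varrho^2}$. The Poisson integral of $|x|^\theta$ in the upper half-plane is $\Theta\operatorname{Re}(-iw)^\theta$. Evaluating at $w=\varrho+i\sqrt{1-\varrho^2}$ shows that the conditional mean of $|V/V'|^\theta$ is at most $\Theta$.

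Both $\sigma$ and $\sigma'$ are nonincreasing in each $|g_i'|$. Harris's inequality states that oppositely monotone functions of independent variables are nonpositively correlated. With Proposition 3.2 it gives

$$\mathbb E(\sigma/\sigma')^\theta\le\mathbb E\sigma^\theta\,\mathbb E\sigma'^{-\theta}=\frac{\Theta^2}{\mathbb E|V|^\theta\,\mathbb E|V|^{-\theta}}=\Theta.$$

This proves the claim. By Markov's inequality, a column with $\alpha_j<\alpha_J/u$ is selected with probability at most $(u^{-\theta}\Theta^2)^{t-1}$. Take $u=(Q\Theta^2)^{1/\theta}$ and sum over $j$. **Q.E.D.**

### 5.2. Imitating the Heavy Column

The rest of the analysis concerns the matrices of Section 3.2. The next lemma shows that a light column can match $s$ prescribed measurements at a cost of one factor $K$ per measurement.

**Lemma 5.2.** *There is an absolute constant $C_1\ge1000$ with the following property. Let $Y$ have $s\le t$ orthonormal columns, and let $\mathcal Z\subset\{z\in\mathbb R^s:\|z\|_2^2\le100t\}$ be a Borel set. For $z\in\mathcal Z$, let $H(z)\succeq0$ be a measurable family of $m\times m$ matrices with $\operatorname{tr}H(z)\le500t$. If $b$ has density $\nu$, then*

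$$\mathbb P\{Y^Tb\in\mathcal Z,\ \ b^TH(Y^Tb)\,b\le C_1t^2\}\ge C_1^{-t}K^{-s}\operatorname{vol}(\mathcal Z).$$

**Remark 5.2.** For $s=0$ we regard $\mathbb R^0$ as a point of volume 1, and the lemma is Markov's inequality. The determinantal weighting in the proof is a form of the leveraged volume sampling of Dereziński, Warmuth and Hsu [3]. That weighting alone would use $O(t)$ of the jumps in (3.4) and cost $K^{O(t)}$. A linear program reduces their number to exactly $s$.

**Proof of Lemma 5.2:** Replace $H$ by $H+YY^T+R^{-2}I$, whose trace is at most $502t$. Let $\pi_i=H_{ii}$, and let $r_i\in\mathcal R$ be the largest power of two not exceeding $\max(1,\pi_i^{-1/2})$. After splitting $\mathcal Z$ into finitely many Borel sets, we may assume that the $r_i$ do not depend on $z$. Put

$$p_i=r_i^{-2},\qquad w_i=r_iY^Te_i,\qquad c_i=\max(1,\sqrt{\pi_i}).$$

Then

$$p_i\le4\pi_i,\qquad\|w_i\|_2\le1,\qquad\sum_ip_iw_iw_i^T=I,\qquad r_i\sqrt{\pi_i}\le c_i.\tag{5.1}$$

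Fix $z\in\mathcal Z$ and $a\in\mathbb R^s$ with $\|a\|_2\le42\sqrt t$. Call a set $S$ of $s$ indices *admissible for $(z,a)$* if $(w_i)_{i\in S}$ is a basis and the expansion $a=\sum_{i\in S}\beta_iw_i$ satisfies $\sum_{i\in S}c_i|\beta_i|\le C't$. We first show that, for a suitable absolute constant $C'$,

$$\sum_{S\text{ admissible}}\ \prod_{i\in S}p_i\ge e^{-Ct}.\tag{5.2}$$

Let $\mathcal I$ contain each $i$ independently with probability $p_i$, and put $\Sigma=\sum_{i\in\mathcal I}w_iw_i^T$. For any fixed matrix $E$, the determinant of $\Sigma+E$ is affine in each indicator. Hence $\mathbb E\det(\Sigma+E)=\det(I+E)$. In particular, weighting the law of $\mathcal I$ by $\det\Sigma$ gives a probability law $\mathbb Q$. Taking $E=aa^T$ gives

$$\mathbb E_{\mathbb Q}\,a^T\Sigma^{-1}a\le\|a\|_2^2,$$

and conditioning on one indicator gives

$$\mathbb Q\{i\in\mathcal I\}=p_i\big(1+(1-p_i)\|w_i\|_2^2\big)\le2p_i.$$

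By Markov's inequality, with $\mathbb Q$-probability at least $1/2$ the matrix $\Sigma$ is invertible, $a^T\Sigma^{-1}a\le4\|a\|_2^2$, and $|\mathcal I|\le Ct$. On this event $\det\Sigma\le e^{\operatorname{tr}\Sigma}\le e^{Ct}$. The event therefore has probability at least $e^{-Ct}$ under the original law.

On the event, the least-norm solution of $a=\sum_{i\in\mathcal I}\beta_iw_i$ satisfies

$$\sum_{i\in\mathcal I}c_i|\beta_i|\le\big(|\mathcal I|+\operatorname{tr}H\big)^{1/2}\cdot2\|a\|_2\le C't.$$

Among all solutions, some minimizer of the left side is supported on linearly independent vectors $w_i$. Extending these to a basis shows that $\mathcal I$ contains an admissible set. The union bound now gives (5.2).

Next split (3.4) as $b=b'+b''$, where the $i$-th entry of $b''$ is $r_i\delta_{ir_i}\beta_{ir_i}$. The two parts are independent. By (3.5), for each $z$ the event

$$b'^TH(z)\,b'\le1004t\tag{5.3}$$

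has probability at least $1/2$. On it, $a=z-Y^Tb'$ has norm at most $42\sqrt t$.

For $|S|=s$, the probability that $\{i:\delta_{ir_i}=1\}=S$ is at least

$$K^{-s}\prod_{i\in S}p_i\prod_{i=1}^m(1-p_i/K)\ge K^{-s}e^{-Ct}\prod_{i\in S}p_i.$$

Given this event, $Y^Tb''=\sum_{i\in S}\beta_{ir_i}w_i$. If $S$ is admissible for $(z,a)$, the density of this sum at $a$ is at least $2^{-s}e^{-C't}$, because $|\det(w_i)_{i\in S}|\le1$. By (5.1), the corresponding $b''$ satisfies

$$\|H(z)^{1/2}b''\|_2\le\sum_{i\in S}c_i|\beta_i|\le C't.$$

Together with (5.3), this gives $b^TH(z)b\le Ct^2$. It remains to sum over admissible $S$ using (5.2), average over $b'$ satisfying (5.3), and integrate over $z\in\mathcal Z$. **Q.E.D.**

### 5.3. A Change of Measure

Fix the random choices of an estimator, and assume without loss that it makes exactly $t$ products. The *transcript* at time $\tau$ is the list of the first $\tau$ queries and answers. It determines the objects $X_\tau$, $Y_\tau$ and $\Pi_\tau$ of Section 4.2. It also determines the next query, and hence $X_{\tau+1}$.

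**Lemma 5.3.** *For fixed $B$, the transcript at any stopping time has density*

$$\Psi(B)=\exp\Big(\big\langle\Pi(A\oslash D),\,B\oslash D\big\rangle-\tfrac12\|\Pi(B\oslash D)\|_F^2\Big)$$

*with respect to its law for $B=0$.*

**Proof of Lemma 5.3:** The law of $A$ for fixed $B$ has density

$$\exp\big(\langle A\oslash D,B\oslash D\rangle-\tfrac12\|B\oslash D\|_F^2\big)$$

with respect to its law for $B=0$. For $B=0$, and given the transcript at time $\tau$, the matrix $(I-\Pi_\tau)(A\oslash D)$ is standard Gaussian on $\ker\Pi_\tau$. This follows by induction: the next query is fixed by the transcript, and its answer reveals only the component in the range of $\Pi_{\tau+1}-\Pi_\tau$. The conditional expectation of the density above is therefore $\Psi$. For a stopping time, apply this on each event on which the stopping time is constant. **Q.E.D.**

Put $\eta=1/(1000C_1t)$. By Lemma 4.2 and (3.2), we can fix an integer $q$ with

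$$K\le q\le CK^2t^4L^5\tag{5.4}$$

such that $j\notin U_q(X)$ implies $\operatorname{tr}\Lambda_j\le\eta$. Let $\tau_j$ be the first $\tau\in\{0,\dots,t-1\}$ with $j\in U_q(X_{\tau+1})$, and let $\tau_j=t$ if there is none. This is a stopping time. If $\tau_j<t$, the next product is with $A$.

For the rest of this subsection, $Y$, $\Lambda_j$ and $\Psi$ are taken at time $\tau_j$. Thus $s\le\tau_j$ and $\operatorname{tr}\Lambda_j\le\eta$.

Let $\mathcal H_j$ be the $\sigma$-field generated by the stopped transcript and the columns $b_k$ with $k\ne j$. Write $b_j=Yz+h$ with $Y^Th=0$. Given $\mathcal H_j$,

$$\Psi=\psi(z)\exp\big(\zeta(z)^Th-\tfrac12h^T\Lambda_jh\big),\tag{5.5}$$

where $\psi(z)>0$, and $\zeta(z)$ is affine in $z$ and orthogonal to $Y$. Define $u(z)=(I+\Lambda_j)^{-1}\zeta(z)$, and

$$\mathcal B_j=\{h:\ Y^Th=0,\ h^T\Lambda_jh\le10^{-3}\},$$

$$\mathcal G_j=\{\|z\|_2^2+\|u(z)\|_2^2\le100t\ \text{ and }\ h\in\mathcal B_j\}.$$

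For $f\in\{\mu,\nu\}$, let $F_f(z)=\int_{\mathcal B_j}\Psi\,f(Yz+h)\,dh$. Our truncated likelihood ratio is

$$\rho_j=\mathbf 1_{\mathcal G_j}\,\frac{F_\mu(z)}{F_\nu(z)}.$$

**Theorem 5.4.** *For every $j$:*

*(i) $\mathbb P_j(\mathcal G_j)\ge0.98$;*

*(ii) $\mathbb P_j(\mathcal E\cap\mathcal G_j)=\mathbb E_0(\rho_j\mathbf 1_{\mathcal E})$ for every $\mathcal E\in\mathcal H_j$;*

*(iii) $\rho_j\le C^tK^{\tau_j}$ almost surely.*

**Remark 5.3.** Simchowitz, El Alaoui and Recht [15] used truncated likelihood ratios for adaptive products with a spiked Gaussian matrix. Here the bound (iii) comes from the non-Gaussian law $\nu$.

**Proof of Theorem 5.4:** Under $\mathbb P_j$, and given $\mathcal H_j$ and $z$, equation (5.5) shows that $h$ is Gaussian on the orthogonal complement of $Y$. Its mean is $u(z)$, and its covariance on that space is $(I+\Lambda_j)^{-1}$, whose trace is at least $m-s-\eta$. Since $\mathbb E_j\|b_j\|_2^2=m$,

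$$\mathbb E_j\big(\|z\|_2^2+\|u(z)\|_2^2\big)\le t+\eta.$$

It follows that $\mathbb E_j\,h^T\Lambda_jh\le\eta(t+\eta+1)\le2t\eta$. Markov's inequality bounds the probability of the complement of $\mathcal G_j$ by $0.011+2/C_1\le0.02$. This proves (i).

By Lemma 5.3, the stopped transcript and $B$ have joint density $\Psi(B)\prod_k\nu(b_k)$ under $\mathbb P_0$. Under $\mathbb P_j$, the factor $\nu(b_j)$ is replaced by $\mu(b_j)$. Integrating over $h$ first gives (ii).

For (iii), condition on $\mathcal H_j$ and consider those $z$ with $\|z\|_2^2+\|u(z)\|_2^2\le100t$. Completing the square gives

$$F_\mu(z)\le\psi(z)\exp\big(\tfrac12u^T(I+\Lambda_j)u\big)\le\psi(z)e^{100t}.$$

Also $\|\zeta(z)\|_2^2\le400t$, so Lemma 5.2 applies with

$$H(z)=\zeta(z)\zeta(z)^T+(t/\eta)\Lambda_j.$$

The inequality $b^TH(z)b\le C_1t^2$ implies both $|\zeta(z)^Th|\le\sqrt{C_1}\,t$ and $h\in\mathcal B_j$. Hence, for every Borel set $\mathcal Z$ of such $z$,

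$$\int_{\mathcal Z}\frac{F_\nu(z)}{\psi(z)}\,dz\ge C^{-t}K^{-s}\operatorname{vol}(\mathcal Z).$$

Thus $F_\mu/F_\nu\le C^tK^s$ for almost every such $z$. Since $z$ has a density given $\mathcal H_j$, (iii) follows. **Q.E.D.**

## 6. Lower Bounds

We first dispose of assumption (3.1). For part (b), take $K=\lfloor(n/L^5)^{1/t}/C_0\rfloor$. If (3.1) fails, then $(n/L^5)^{1/t}$ is bounded by an absolute constant. This is clear if $t>L$ or $K<K_0$. If $K<L/t$, the inequality $n/L^5\ge\sqrt n/C$ gives $e^{L/(2t)}\le CC_0(L/t+1)$, which bounds $L/t$. In all these cases a small $c$ makes the asserted factor less than 1, and the claim holds for any $A\ne0$.

For part (c), take $K=\lfloor(n/L^5)^{1/(t+1)}/C_0\rfloor$. By the same argument we may assume (3.1), together with

$$n\ge(C_0K)^{t+1}L^5.\tag{6.1}$$

In both parts it now suffices to prove the claim with the factor $K/C$.

### 6.1. Certified Estimators

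**Proof of Theorem 1.1(b):** Fix the random choices of the estimator, and consider the event

$$\mathcal E_j=\{\tau_j\le t-2\}\ \cup\ \{\tau_j=t-1,\ j\in U_K(X_t)\}\ \in\ \mathcal H_j.$$

For any transcript, at most $t^2q$ indices satisfy the first condition and at most $tK$ satisfy the second. By Theorem 5.4, (5.4) and (3.1),

$$\frac1n\sum_j\mathbb P_j(\mathcal E_j\cap\mathcal G_j)\le\frac{C^t}n\big(K^{t-2}t^2q+K^{t-1}tK\big)\le\frac{C^tK^tL^5}n\le0.01.$$

Draw $j$ uniformly, and then draw $A$ from $\mathbb P_j$. With probability at least $0.96$, the event $\mathcal G_j$ occurs, $\mathcal E_j$ does not, and the bounds of Lemma 3.5 hold. Assume that this is so.

If $\tau_j=t$, then $j\notin U_q(X_t)\supseteq U_K(X_t)$. If $\tau_j=t-1$, then $j\notin U_K(X_t)$ and the last product is with $A$. In both cases $Y_t=Y_{\tau_j}$, and Lemma 4.3 applies to the complete transcript with $h=b_j-Yz$.

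In $A'=A-hf^T$, the vector $b_j$ has been replaced by $Yz$, and

$$\|Yz\|_1\le10\sqrt{mt}=10m/R\le10m/K.$$

Every other column has changed by at most $\|h\|_1/K\le2m/K$ in 1-norm. Hence $\|A'\|_1\le Cm/K$.

By induction on the products, the estimator has the same transcript on $A'$ as on $A$, so it returns the same $\gamma$. Since it is certified,

$$\gamma\le\|A'\|_1\le Cm/K\le2C\|A\|_1/K.$$

Averaging over the random choices of the estimator and applying Fubini's theorem gives a fixed $A$ for which this holds with probability at least $0.96$. **Q.E.D.**

### 6.2. General Estimators

Without a certificate, we must show that $\mathbb P_0$ is hard to distinguish from the average of the $\mathbb P_j$. Put $\hat\rho_j=\rho_j\mathbf 1_{\{\tau_j=t\}}$.

**Lemma 6.1.** *For $j\ne k$, we have $\mathbb E_0\,\hat\rho_j\hat\rho_k\le e^{0.006}$.*

**Proof of Lemma 6.1:** Fix a transcript with $\tau_j=\tau_k=t$. Write $b_j=Yz+h$ and $b_k=Yz'+h'$, and fix $z$, $z'$ and the other columns of $B$. Then

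$$\Psi=\varphi(h)\,\varphi'(h')\exp\big(-\langle\mathcal T_jh,\mathcal T_kh'\rangle\big)$$

for some positive functions $\varphi$ and $\varphi'$. On $\mathcal B_j\times\mathcal B_k$, the Cauchy–Schwarz inequality bounds the inner product by $\epsilon=10^{-3}$ in absolute value.

For $f\in\{\mu,\nu\}$ let $J_f=\int_{\mathcal B_j}\varphi(h)f(Yz+h)\,dh$, and define $J_f'$ in the same way for column $k$. On $\mathcal B_j\times\mathcal B_k$,

$$\rho_j\le e^{2\epsilon}J_\mu/J_\nu,\qquad\rho_k\le e^{2\epsilon}J'_\mu/J'_\nu.$$

Elsewhere $\rho_j\rho_k=0$. Therefore

$$\iint\rho_j\rho_k\,\Psi\,\nu(b_j)\nu(b_k)\,dh\,dh'\le e^{5\epsilon}J_\mu J'_\mu\le e^{6\epsilon}\iint\Psi\,\mu(b_j)\mu(b_k)\,dh\,dh'.$$

Now integrate over everything that was fixed. The last integral becomes a probability in the model where both $b_j$ and $b_k$ have density $\mu$, so it is at most 1. **Q.E.D.**

**Proof of Theorem 1.1(c):** By Lemma 3.5, there is an absolute constant $C_2$ such that $\|A\|_1\le C_2m/K$ with $\mathbb P_0$-probability at least $0.99$. Suppose that, for some $\kappa<K/(2C_2)$, an estimator satisfies $\|A\|_1/\kappa\le\gamma\le\|A\|_1$ with probability at least $2/3$ on every input. The event $\mathcal E=\{\gamma>C_2m/K\}$ then has

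$$\mathbb P_0(\mathcal E)\le0.35\qquad\text{and}\qquad\mathbb P_j(\mathcal E)\ge0.66.$$

These probabilities include the random choices of the estimator. Our earlier estimates hold for each value of those choices, and hence on average.

By Theorem 5.4, (5.4) and (6.1),

$$\frac1n\sum_j\mathbb P_j\big(\{\tau_j<t\}\cap\mathcal G_j\big)\le\frac{C^tK^{t-1}t^2q}n\le0.01.$$

Let $\bar\rho=\frac1n\sum_j\hat\rho_j$. Since $\mathcal E\cap\{\tau_j=t\}\in\mathcal H_j$, parts (i) and (ii) of Theorem 5.4 give

$$\mathbb E_0(\bar\rho\,\mathbf 1_{\mathcal E})\ge0.66-0.02-0.01=0.63.$$

On the other hand, $\mathbb E_0\hat\rho_j\le1$ and $\hat\rho_j\le C^tK^t$. With Lemma 6.1, this yields

$$\mathbb E_0\bar\rho^2\le e^{0.006}+C^tK^t/n\le1.02.$$

The Cauchy–Schwarz inequality now gives $\mathbb E_0(\bar\rho\,\mathbf 1_{\mathcal E})\le\sqrt{1.02\cdot0.35}<0.6$, a contradiction. **Q.E.D.**

## 7. Conclusions and Future Work

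We have determined the best factor for certified 1-norm estimation with $t\ge2$ products. It is $n^{1/t}$, up to absolute constants and a factor $(\log n)^{O(1/t)}$, and it is attained by a single smoothed Hager step from a screened start vector.

Some questions remain. Our bounds for certified estimators differ by a factor of order $(\log n)^{6/t}$. For uncertified estimators we have only placed the exponent between $1/(t+1)$ and $1/t$. The optimal dependence on $\Delta$ is also open. The lower bounds do not apply to methods that inspect the entries of a factorization. Finally, we have not optimized the constants or run numerical experiments, so the practical value of Cauchy screening as a start for existing estimators remains to be tested.
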